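# A short proof of global convergence for a stabilized sequential quadratic programming method in function spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of Yamakawa's global convergence theorems for a stabilized sequential quadratic programming (SQP) method in function spaces. The data are continuously differentiable, the Hessian approximations are bounded, and the subproblems are uniformly coercive. If the iterates converge to a feasible point, then a subsequence of the primal-dual iterates is an asymptotic Karush-Kuhn-Tucker (AKKT) sequence. If the constraint spaces are separable and the limit satisfies the extended Robinson constraint qualification, then it is a KKT point. Both results also hold, without convergence of the whole sequence, at every accumulation point of the iterates at which the multipliers are updated. An example shows that they do not extend to arbitrary accumulation points.

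**KEYWORDS**

Asymptotic KKT conditions; augmented Lagrangian; Banach space; global convergence; stabilized SQP method

**AMS CLASSIFICATION**

49K27; 49M37; 90C48

## 1. Introduction

This paper concerns the problem

$$
\underset{x\in X}{\text{Minimize}}\ \ f(x)\qquad\text{subject to}\quad g(x)=0,\quad h(x)\ge 0, \tag{1}
$$

where $X$ is a Banach space, $g$ takes values in a Banach space $Y$, and $h$ takes values in a Banach space $Z$ of square integrable functions. Obstacle problems and optimal control problems are typical instances.

Without a constraint qualification, a minimizer of (1) may have no Lagrange multiplier. Kanzow, Steck, and Wachsmuth [6] therefore used asymptotic KKT (AKKT) conditions to analyze an augmented Lagrangian method. Yamakawa [9] designed a stabilized SQP method for (1), building on Wright [8] and Gill and Robinson [4]. Its main theorem [9, Theorem 2] says that a feasible limit of the iterates is a KKT or AKKT point. A companion result [9, Theorem 3] gives a KKT point under the extended Robinson constraint qualification. Related methods for semidefinite programs [11] and, recently, for Riemannian manifolds [10] are analyzed along similar lines in finite dimensions.

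The scope of these theorems needs a comment. They are worded for an arbitrary accumulation point. However, both proofs begin by assuming that the whole sequence converges, and [9, Remark 5] records this as a hypothesis. We prove the theorems under that hypothesis, and also under a weaker one. The unrestricted wording is false, as Section 5 shows.

Our aim is to replace the three lemmas and four propositions behind these theorems with two short lemmas. The proof differs from that of [9] in three respects.

- (i) The AKKT alternative always holds, so the main theorem needs no weak limits of multipliers.
- (ii) Asymptotic complementarity follows from the inequality $a(b-a)\le b^2/4$. Almost everywhere convergent subsequences and dominated convergence are not needed.
- (iii) Under the constraint qualification, we bound the multipliers first, and feasibility then follows in one line. We need neither an auxiliary feasibility problem nor the generalized open mapping theorem used in [5, Section 7].

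The individual tools are known. Lemma 1 is the classical Armijo argument for gradient-related directions [2, Section 1.2], and it condenses [9, Lemmas 4 and 5]. The completion of squares in Lemma 2 comes from the theory of safeguarded augmented Lagrangian methods; see Kanzow and Steck [5, Lemma 5.2] and Börgens, Kanzow, and Steck [3]. We apply it pointwise, which controls the positive part in the AKKT conditions. Tan [7] has used the uniform boundedness principle to obtain multipliers from an asymptotic KKT system.

Sections 2 and 3 recall the setting and the method. Section 4 contains the whole convergence proof. Section 5 gives the counterexample, and Section 6 concludes.

We use the following notation. Dual pairings are written $\langle\cdot,\cdot\rangle$ and inner products $(\cdot,\cdot)$. A continuous injection is written $\hookrightarrow$, and $[\cdot]_+$ is the pointwise positive part. The relation $a_k\lesssim b_k$ means $a_k\le cb_k$ with $c>0$ independent of $k$. Limits and accumulation points refer to the norm topology unless stated otherwise.

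## 2. Preliminaries

### 2.1. Problem setting

As in [9], the real Banach spaces $X$, $Y$, and $Z$ are densely and continuously embedded in Hilbert spaces $W$, $U$, and $V:=L^2(\Omega_1)\times\cdots\times L^2(\Omega_m)$, respectively. The $\Omega_j$ are bounded domains, and $Z$ inherits the order of $V$. The maps $f\colon W\to\mathbb R$, $g\colon W\to Y$, and $h\colon W\to Z$ are continuously Fréchet differentiable.

To treat the constraints together, put

$$
G:=(g,h),\qquad \mathcal Y:=Y\times Z,\qquad E:=U\times V,\qquad \Pi(y,z):=(y,[z]_+)\quad\text{for }(y,z)\in E.
$$

By density, $X\hookrightarrow W\hookrightarrow X^*$ and $\mathcal Y\hookrightarrow E\hookrightarrow\mathcal Y^*$. Let $K_V$ and $K_Z$ be the nonnegative cones of $V$ and $Z$, and let $K_Z^+:=\{z\in Z^*;\ \langle z,\zeta\rangle\ge0\ \ \forall\zeta\in K_Z\}$.

### 2.2. Optimality conditions

For $\mu=(y,z)\in\mathcal Y^*$, the Lagrangian is $L(x,\mu):=f(x)-\langle\mu,G(x)\rangle$.

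**Definition 1.** A pair $(x,\mu)\in X\times(Y^*\times K_Z^+)$ satisfies the *KKT conditions* if $x$ is feasible, $L_x(x,\mu)=0$, and $\langle z,h(x)\rangle=0$.

**Definition 2.** Let $[\cdot]_+$ map $Z$ into itself. A feasible point $x$ is an *AKKT point* if there are $x_k\in X$ and $\mu_k=(y_k,z_k)\in Y^*\times K_Z^+$ with

$$
\|x_k-x\|_X\to0,\qquad \|L_x(x_k,\mu_k)\|_{X^*}\to0,\qquad \langle z_k,[h(x_k)]_+\rangle\to0.
$$

We then call $\{(x_k,\mu_k)\}$ an *AKKT sequence* for $x$.

**Definition 3.** The *extended Robinson constraint qualification* (ERCQ) holds at a possibly infeasible point $x\in X$ if $G(x)+G'(x)X-(\{0\}\times K_Z)$ contains a neighborhood of $0$ in $\mathcal Y$.

## 3. The stabilized SQP method

We restate [9, Algorithms 1 and 2] in this notation. Besides the iterate $(x_k,\mu_k)$, the method keeps a safeguarded multiplier $\bar\mu_k=(\bar y_k,\bar z_k)$ and a penalty parameter $\sigma_k>0$. Its merit function is

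$$
F_k(x):=f(x)+\frac{\sigma_k}{2}\bigl\|\Pi\bigl(\bar\mu_k-G(x)/\sigma_k\bigr)\bigr\|_E^2 .
$$

The gradient of $\frac12\|\Pi(\cdot)\|_E^2$ is $\Pi$ [1, Corollary 12.31]. Hence $F_k$ is continuously differentiable on $W$, and

$$
F_k'(x)=L_x\bigl(x,\Pi(\bar\mu_k-G(x)/\sigma_k)\bigr). \tag{2}
$$

The search direction comes from the subproblem

$$
\begin{aligned}
&\underset{(\xi,\eta)\in W\times E}{\text{Minimize}}&&(f'(x_k),\xi)_W+\tfrac12(H_k\xi,\xi)_W+\tfrac{\sigma_k}{2}\|\eta\|_E^2\\
&\text{subject to}&&G(x_k)+G'(x_k)\xi+\sigma_k(\eta-\bar\mu_k)\in\{0\}\times K_V,
\end{aligned} \tag{3}
$$

where $H_k$ is a bounded linear operator on $W$. Progress at $(x,\mu)$ is measured by the four residuals

$$
r_1:=\|g(x)\|_Y,\quad r_2:=\|[-h(x)]_+\|_Z,\quad r_3:=\|L_x(x,\mu)\|_{X^*},\quad r_4:=|\langle z,h(x)\rangle|,
$$

through $\Phi:=r_1+r_2+\kappa(r_3+r_4)$, $\Psi:=\kappa(r_1+r_2)+r_3+r_4$, and $r:=\max_i r_i$.

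**Algorithm 1.** Fix $\beta,\varepsilon,\rho,\kappa\in(0,1)$ and a nondecreasing sequence $\{c_k\}\subset(0,1)$. Fix a bounded closed convex set $C\subset U$, and let $D:=\{z\in V;\ 0\le z\le z_{\max}\}$ with $z_{\max}>0$. Start from $x_0\in X$, $\mu_0=\bar\mu_0\in C\times D$, and $\sigma_0,\phi_0,\psi_0,\gamma_0>0$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Choose $H_k$ so that $M_k:=H_k+\sigma_k^{-1}g'(x_k)^*g'(x_k)$ is coercive. Solve (3) approximately for a direction $p_k\in X$ and an inequality multiplier $\lambda_k\in V$. With

$$
d_k:=-(F_k'(x_k),p_k)_W,\qquad q_k:=\lambda_k-[\bar z_k-h(x_k)/\sigma_k]_+,
$$

the required accuracy is

$$
d_k\ge c_k(M_kp_k,p_k)_W+c_k\sigma_k\|q_k\|_V^2, \tag{4}
$$

$$
\|M_kp_k+F_k'(x_k)-h'(x_k)^*q_k\|_W\le d_k. \tag{5}
$$

Put $\tilde\mu_{k+1}:=\bigl(\bar y_k-(g(x_k)+g'(x_k)p_k)/\sigma_k,\ [\lambda_k]_+\bigr)$.

**Step 2.** Let $\Delta_k:=\max\{-d_k,-\rho\|p_k\|_W^2\}\le0$. Put $x_{k+1}:=x_k+\alpha_kp_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with

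$$
F_k(x_k+\alpha p_k)\le F_k(x_k)+\varepsilon\alpha\Delta_k. \tag{6}
$$

**Step 3.** Execute the first applicable rule. Those of $\mu,\bar\mu,\phi,\psi,\gamma$ that the rule does not assign keep their values.

- **3.1.** If $\tilde\mu_{k+1}\in C\times D$ and $\Phi(x_{k+1},\tilde\mu_{k+1})\le\phi_k/2$, put $\mu_{k+1}=\bar\mu_{k+1}:=\tilde\mu_{k+1}$ and $\phi_{k+1}:=\phi_k/2$.
- **3.2.** If $\tilde\mu_{k+1}\in C\times D$ and $\Psi(x_{k+1},\tilde\mu_{k+1})\le\psi_k/2$, put $\mu_{k+1}=\bar\mu_{k+1}:=\tilde\mu_{k+1}$ and $\psi_{k+1}:=\psi_k/2$.
- **3.3.** If $\|F_k'(x_{k+1})\|_W\le\gamma_k$, put $\mu_{k+1}:=\Pi(\bar\mu_k-G(x_{k+1})/\sigma_k)$ and $\gamma_{k+1}:=\gamma_k/2$. Let $\bar\mu_{k+1}$ be the projection of $\bar\mu_k-G(x_{k+1})/\sigma_k$ onto $C\times D$.
- **3.4.** Otherwise, change nothing.

**Step 4.** If $\|F_k'(x_{k+1})\|_W\le\gamma_k$, put $\sigma_{k+1}:=\min\{\sigma_k/2,\ r(x_k,\mu_k)^{3/2}\}$. Otherwise, put $\sigma_{k+1}:=\sigma_k$.

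Conditions (4) and (5) are [9, (14) and (15)], rewritten by means of (2).

## 4. Global convergence of Algorithm 1

As in [9], we consider an infinite run of the algorithm, so that $\sigma_k>0$ for all $k$. The following hypotheses are implied by [9, Assumption 1].

**Assumption 1.**

- (A1) $f$, $g$, and $h$ are continuously Fréchet differentiable on $W$.
- (A2) $[\cdot]_+$ maps $Z$ into itself.
- (A3) For some $\nu>0$, we have $\|H_k\|\le\nu$ and $(M_ku,u)_W\ge\nu^{-1}\|u\|_W^2$ for all $k$ and all $u\in W$.

Let $\mathcal P$ be the set of $k\ge1$ for which $\mu_k$ is produced by Step 3.1 or 3.2, and let $\mathcal Q$ be the corresponding set for Step 3.3. Thus $\mathcal S:=\mathcal P\cup\mathcal Q$ consists of the indices at which the multiplier has just been updated. By construction, $\bar\mu_k$ lies in the bounded set $C\times D$ for every $k$, and $z_k\ge0$.

The first lemma shows that the updates do not stop.

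**Lemma 1.** *Let Assumption 1 hold. If $\{x_k\}$ has an accumulation point $x_*$ in $X$, then $\mathcal S$ is infinite.*

*Proof.* Otherwise only Step 3.4 is executed from some index on, and the test in Step 4 then fails. For large $k$, therefore, $\sigma_k$, $\gamma_k=\gamma$, and $F_k=F$ are constant, and $\|F'(x_k)\|_W>\gamma$. The values $F(x_k)$ are eventually nonincreasing and accumulate at $F(x_*)$, so they converge. Hence $\alpha_k\Delta_k\to0$ by (6).

Now restrict $k$ to the large indices of a subsequence converging to $x_*$. Then $F'(x_k)$, $M_k$, and $h'(x_k)$ are bounded, so (4), (5), and (A3) give

$$
\|p_k\|_W^2+\|q_k\|_V^2\lesssim d_k\lesssim\|p_k\|_W,
$$

$$
\gamma<\|F'(x_k)\|_W\lesssim d_k+\|p_k\|_W+\|q_k\|_V\lesssim d_k+\sqrt{d_k}.
$$

Consequently $1\lesssim d_k\lesssim\|p_k\|_W\lesssim1$, and $\Delta_k\le-\delta$ for some $\delta>0$.

Since $F'$ is continuous at $x_*$ and $\{p_k\}$ is bounded in $W$, there is a fixed power $\alpha$ of $\beta$ such that

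$$
(F'(x_k+\tau p_k)-F'(x_k),p_k)_W\le(1-\varepsilon)\delta
$$

for all $\tau\in[0,\alpha]$ and all large $k$. Integrating in $\tau$ and using $-d_k\le\Delta_k\le-\delta$, we get

$$
F(x_k+\alpha p_k)-F(x_k)\le\alpha\bigl(-d_k+(1-\varepsilon)\delta\bigr)\le\varepsilon\alpha\Delta_k.
$$

Thus $\alpha_k\ge\alpha$ and $\alpha_k\Delta_k\le-\alpha\delta$, a contradiction. □

The second lemma describes the iterates at the updates. It does not require $\{x_k\}$ to converge.

**Lemma 2.** *Let Assumption 1 hold, and let $\mathcal S$ be infinite. As $k\to\infty$ in $\mathcal S$,*

$$
\|L_x(x_k,\mu_k)\|_{X^*}\to0,\qquad \langle z_k,[h(x_k)]_+\rangle\to0,\qquad \limsup\,\langle\mu_k,G(x_k)\rangle\le0. \tag{7}
$$

*Proof.* It suffices to prove (7) along each of $\mathcal P$ and $\mathcal Q$ that is infinite.

Each execution of Step 3.1 or 3.2 halves the tolerance that it has just met. Hence $r_1,\dots,r_4$ tend to zero at $(x_k,\mu_k)$ along $\mathcal P$. For these indices $\mu_k=\bar\mu_k$ is bounded in $E$, so $(y_k,g(x_k))_U$ and $(z_k,[-h(x_k)]_+)_V$ tend to zero as well. Now (7) follows from $[h]_+=h+[-h]_+$.

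Each execution of Step 3.3 halves $\gamma_k$ and, through Step 4, at least halves $\sigma_k$. Hence $\gamma_k,\sigma_k\to0$ if $\mathcal Q$ is infinite. Let $k\in\mathcal Q$. By (2), $\|L_x(x_k,\mu_k)\|_W\le\gamma_{k-1}$, which gives the first limit.

Write $\sigma:=\sigma_{k-1}$ and $(\bar y,\bar z):=\bar\mu_{k-1}$. The update says that $g(x_k)=\sigma(\bar y-y_k)$, and that $h(x_k)=\sigma(\bar z-z_k)$ wherever $z_k\ne0$. Completing the square, we obtain

$$
(y_k,g(x_k))_U=\sigma(y_k,\bar y-y_k)_U\le\frac\sigma4\|\bar y\|_U^2
$$

and, almost everywhere in each component,

$$
0\le z_k[h(x_k)]_+=\sigma\,[z_k(\bar z-z_k)]_+\le\frac\sigma4\,\bar z^{\,2}.
$$

Integrating the latter inequality gives the second limit in (7). The third assertion follows from the former, since $\langle z_k,h(x_k)\rangle\le\langle z_k,[h(x_k)]_+\rangle$. □

The main theorem is now immediate.

**Theorem 1.** *Let Assumption 1 hold. Let $x_*$ be the limit of $\{x_k\}$ in $X$ or, more generally, an accumulation point of $\{x_k\}_{k\in\mathcal S}$ in $X$. If $x_*$ is feasible, then it is an AKKT point of (1), and $\{(x_k,\mu_k)\}_{k\in\mathcal N}$ is an AKKT sequence for $x_*$ for some infinite set $\mathcal N\subset\mathcal S$.*

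*Proof.* If $\{x_k\}$ converges, then $\mathcal S$ is infinite by Lemma 1. In either case, therefore, $x_k\to x_*$ along an infinite set $\mathcal N\subset\mathcal S$. Since $z_k\ge0$, we have $z_k\in K_Z^+$. The first two limits in (7) are the remaining requirements of Definition 2. □

The third assertion in (7) yields the result under a constraint qualification.

**Theorem 2.** *Let Assumption 1 hold, and let $Y$ and $Z$ be separable. Let $x_*$ be the limit of $\{x_k\}$ in $X$ or, more generally, an accumulation point of $\{x_k\}_{k\in\mathcal S}$ in $X$. If the ERCQ holds at $x_*$, then $x_*$ is feasible. Moreover, a subsequence of $\{\mu_k\}$ converges in the weak-star topology of $Y^*\times Z^*$ to some $\mu_*$ such that $(x_*,\mu_*)$ satisfies the KKT conditions.*

*Proof.* As before, $x_k\to x_*$ along an infinite set $\mathcal N\subset\mathcal S$, to which we restrict $k$.

*Boundedness of the multipliers.* Put

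$$
\theta_k:=\|G(x_k)-G(x_*)\|_{\mathcal Y}+\|G'(x_k)-G'(x_*)\|_{X\to\mathcal Y},
$$

so that $\theta_k\to0$. By the ERCQ, each $v$ in some ball around $0\in\mathcal Y$ has the form $v=G(x_*)+G'(x_*)\xi-(0,\zeta)$ with $\xi\in X$ and $\zeta\in K_Z$. From $\langle z_k,\zeta\rangle\ge0$ and (7), we get

$$
\begin{aligned}
\langle\mu_k,v\rangle
&\le\langle\mu_k,G(x_k)\rangle+\langle f'(x_k)-L_x(x_k,\mu_k),\xi\rangle+(1+\|\xi\|_X)\,\theta_k\|\mu_k\|_{\mathcal Y^*}\\
&\le c(v)\bigl(1+\theta_k\|\mu_k\|_{\mathcal Y^*}\bigr),
\end{aligned}
$$

with $c(v)$ independent of $k$. Applying this to $\pm v$ and scaling shows that the functionals $\mu_k/(1+\theta_k\|\mu_k\|_{\mathcal Y^*})$ are pointwise bounded on $\mathcal Y$. The uniform boundedness principle gives $\|\mu_k\|_{\mathcal Y^*}\lesssim1+\theta_k\|\mu_k\|_{\mathcal Y^*}$. As $\theta_k\to0$, the sequence $\{\mu_k\}$ is bounded in $\mathcal Y^*$.

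*Feasibility.* If $\mathcal N\cap\mathcal P$ is infinite, then $x_*$ is feasible because $r_1,r_2\to0$ along $\mathcal P$. Otherwise $k\in\mathcal Q$ eventually, so $\sigma_{k-1}\to0$ and

$$
\sigma_{k-1}\mu_k=\Pi\bigl(\sigma_{k-1}\bar\mu_{k-1}-G(x_k)\bigr)\to\bigl(-g(x_*),[-h(x_*)]_+\bigr)\quad\text{in }E.
$$

The left side tends to zero in $\mathcal Y^*$. Since $E\hookrightarrow\mathcal Y^*$ is injective, $x_*$ is feasible.

*Passage to the limit.* Since $\mathcal Y$ is separable, a subsequence of $\{\mu_k\}$ has a weak-star limit $\mu_*=(y_*,z_*)$, and $z_*\in K_Z^+$. Along this subsequence, $\langle\mu_k,v_k\rangle\to\langle\mu_*,v\rangle$ whenever $v_k\to v$ in $\mathcal Y$. Taking $v_k=G'(x_k)\xi$ with $\xi\in X$ and using (7) gives $L_x(x_*,\mu_*)=0$. Taking $v_k=G(x_k)$ gives $\langle z_*,h(x_*)\rangle\le0$, and equality holds because $h(x_*)\in K_Z$. □

**Remark 1.** The conclusion of [9, Theorem 2] is that at least one of two alternatives holds: (i) the KKT conditions, with a weak subsequential limit of $\{\mu_k\}$ in $U\times V$; (ii) the conclusion of Theorem 1. We have shown that (ii) always holds. If $\mathcal N\cap\mathcal P$ is infinite, then (i) holds too, without the ERCQ or separability. Indeed, $\mu_k\in C\times D$ then has a weakly convergent subsequence in $E$, and the last two paragraphs of the proof above apply to it.

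## 5. A counterexample for arbitrary accumulation points

This section is not needed for the proofs above. It shows that $\{x_k\}_{k\in\mathcal S}$ cannot be replaced by $\{x_k\}$ in Theorems 1 and 2.

**Proposition 1.** *There are an instance of (1) and a run of Algorithm 1 with the following properties.*

- (i) *The spaces are separable, $f,g,h$ are infinitely differentiable, $[\cdot]_+$ is continuous on $Z$, and (A3) holds. In particular, [9, Assumption 1] holds.*
- (ii) *The sequence $\{x_k\}$ is bounded and has exactly one accumulation point. This point is feasible and satisfies the ERCQ, but it is neither a KKT point nor an AKKT point.*

*Proof.* *The problem.* Let $X=W=\mathbb R^2\times\ell^2$, $Y=U=\mathbb R$, $Z=C[0,1]$, and $V=L^2(0,1)$. For $x=(s,t,u)$, define

$$
f(x):=-s,\qquad g(x):=(1-s)t+(1+2s)w(u),\qquad h(x):\equiv1,
$$

where

$$
w(u):=\sum_{j\ge0}w_j(3u_j^2-2u_j^3),\qquad w_j:=\sqrt{2^{-j}/6}.
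$$

These maps are continuous polynomials. Let $b_j$ be the unit vectors of $\ell^2$. Then

$$
w(0)=0,\qquad w'(0)=0,\qquad w(b_j)=w_j,\qquad w'(b_j)=0.
$$

With $e:=(1,0,0)$ and $a_j:=(1,0,b_j)$, it follows that

$$
g(0)=0,\qquad g'(0)=(0,1,0),\qquad g(a_j)=3w_j,\qquad g'(a_j)=2w_je.
$$

The origin is feasible. It satisfies the ERCQ because $g'(0)X=\mathbb R$ and $1-K_Z$ contains the unit ball of $Z$.

We have $L_x(x,\mu)=-e-yg'(x)$. Suppose this tends to zero along a sequence with $x\to0$. Its second component, $-y(1-s)$, forces $y\to0$, and then $L_x\to-e$, a contradiction. So the origin is neither an AKKT point nor a KKT point.

*The parameters.* Take

$$
C=\{0\},\quad x_0=0,\quad \mu_0=0,\quad \sigma_0=1,\quad \gamma_0=\tfrac12,\quad \phi_0=\psi_0=\kappa,\quad \varepsilon\le\tfrac14 .
$$

For $\mu\in C\times D$ we have $L_x=-e$, so $\Phi,\Psi\ge\kappa$. Hence Steps 3.1 and 3.2 are never executed. By induction $\bar\mu_k=0$, and so $F_k=f+g^2/(2\sigma_k)$. Therefore

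$$
F_k(0)=0,\quad F_k'(0)=-e,\quad F_k(a_j)=\frac34\cdot\frac{2^{-j}}{\sigma_k}-1,\quad F_k'(a_j)=\Bigl(\frac{2^{-j}}{\sigma_k}-1\Bigr)e. \tag{8}
$$

Let $A_j$ be the self-adjoint operator with $(A_jx,x)_W=s^2+t^2+\|u-sb_j\|^2$. Then $\frac13I\le A_j\le3I$ and $A_ja_j=e$.

*The run.* We solve (3) exactly. Here this means $\lambda_k=q_k=0$ and $M_kp_k=-F_k'(x_k)$, so (4) and (5) hold. We choose $H_k$ inductively so that $x_{2j}=0$, $\sigma_{2j}=2^{-j}$, and $x_{2j+1}=a_j$.

For $k=2j$, take $H_k:=A_j$. Since $g'(0)a_j=0$, we get $p_k=a_j$ and $d_k=1$, so $\Delta_k\ge-1$. By (8), the unit step lowers $F_k$ from $0$ to $-\frac14$, and it is accepted. As $F_k'(a_j)=0$, Step 3.3 is executed. Finally, $r(0,\mu_k)\ge\|(-1,-y_k,0)\|_W\ge1$, so $\sigma_{k+1}=2^{-j-1}$.

For $k=2j+1$, we have $\sigma_k^{-1}g'(a_j)^*g'(a_j)=\frac43(e,\cdot)_We$. Take $H_k:=A_j-\frac43(e,\cdot)_We$, so that $M_k=A_j$. By (8), $F_k'(a_j)=e$, whence $p_k=-a_j$ and $d_k=1$. The unit step lowers $F_k$ from $\frac12$ to $0$, and it is accepted. Thus $x_{k+1}=0$. Since $\|F_k'(0)\|_W=1>\gamma_k$, Step 3.4 is executed and $\sigma_{k+1}=2^{-j-1}$.

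This completes the induction, and (A3) holds with $\nu=5$. The iterates are $0,a_0,0,a_1,\dots$, with $\|a_j\|_W=\sqrt2$ and $\|a_i-a_j\|_W=\sqrt2$ for $i\ne j$. So they are bounded, and the origin is their only accumulation point. □

## 6. Concluding remarks

Under Assumption 1, the convergence theory of Algorithm 1 rests on two facts. The multipliers are updated infinitely often whenever the iterates accumulate, and the updated iterates satisfy (7). These facts give the AKKT conditions at a feasible limit, and the KKT conditions under the ERCQ and separability. The same conclusions hold at accumulation points along the updates, but can fail at points that are approached only between updates.
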